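\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbf{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{The Iterated Prisoner's Dilemma\\ on Sparse Graphs and on Rings of Cliques}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Players at the $n$ vertices of a connected graph play the Iterated Prisoner's Dilemma using the Rational Pavlov strategy of Dyer and Mohanaraj, which forgives mutual defection with probability $p$. We ask on which graphs cooperation emerges quickly. Let $\Lambda_\kappa\ge0$ be the largest amount by which the number of leaves of a subtree exceeds $\kappa$ times its number of internal vertices. For graphs of bounded arboricity and $0.870\le p<1$, we prove that the logarithm of the expected number of steps from all-defect to all-cooperate lies between $c\Lambda_K-O(1)$ and $C\Lambda_\varepsilon+O(\log n)$. The positive constants $c,C,\varepsilon,K$ depend only on $p$ and the arboricity. The upper bound also holds for classical Pavlov ($p=1$), and so does the lower bound if vertices of high degree have boundedly many neighbours of high degree. If $p$ is small enough in terms of the arboricity, convergence is exponentially slow on every connected graph. Finally, for $p\ge0.870$, we construct graphs of arbitrarily large constant average degree on which convergence takes $O(n\log n)$ expected steps. This answers a question of Dyer and Mohanaraj.
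\end{abstract}

\section{Introduction}

\subsection{Overview}

In the Iterated Prisoner's Dilemma (IPD) on a graph, every vertex is a player who either cooperates ($+$) or defects ($-$). At each step, the two ends of a uniformly random edge play and then revise their actions. Under the \emph{Pavlov} strategy, a $++$ edge is unchanged, a $+-$ edge becomes $--$, and a $--$ edge becomes $++$. Everybody cooperates in the end, but the time taken depends heavily on the graph. It is nearly linear on a cycle and exponential on a complete graph.

It is natural to ask which property of the graph is responsible. One difficulty is that the process is not monotone. Defectors remove one another, so an extra defector or an extra edge may help cooperation. Hence a subgraph on which defection would persist in isolation does not obviously slow down the whole graph.

We give a criterion for sparse graphs, with no bound on the degrees. Up to constants, and for the ranges of parameters stated below, convergence is slow precisely when the graph contains a large tree with a high proportion of leaves. The tree need not be induced.

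\subsection{Rational Pavlov strategies}

Dyer and Mohanaraj~\cite{DM} introduced two variants of Pavlov that are harder to exploit. They differ from Pavlov only on a $--$ edge. Under \emph{Rational Pavlov} (RP), each of the two players independently turns to cooperation with probability $p$. Under \emph{Simplified Rational Pavlov} (SRP), both do so together with probability $p$, and otherwise neither does. The case $p=1$ is Pavlov. Our theorems hold for both variants. Note that, in both, a given player of a $--$ edge turns to cooperation with probability $p$, and both players do so with probability at least $p^2$.

\subsection{Previous work}

Following experiments of Kittock~\cite{Ki}, Dyer, Goldberg, Greenhill, Istrate and Jerrum~\cite{DGGIJ} proved that Pavlov converges in $O(n\log n)$ steps on the cycle and takes exponential time on the complete graph. Mossel and Roch~\cite{MR} proved exponential lower bounds for graphs of large expansion and for caterpillars of large constant degree. They asked for a good criterion for fast convergence, and whether the line and its variants are the only fast graphs. Adversarial choices of edges were studied in~\cite{IMR}.

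Dyer and Mohanaraj~\cite{DM} analysed RP on the cycle. They proved that, for $p\ge0.870$, there is an $\omega>0$ such that, from any initial state, the probability of not converging within $\omega^{-1}n\log(n/\delta)$ steps is at most $\delta$. They also gave an exponential lower bound for small $p$. They left three questions. Is the transition on the cycle sharp? Can other graphs be analysed? Can convergence be fast when the average degree exceeds $2$? We address the last two of these, and the question of Mossel and Roch. We do not settle the first.

More is known for the contact process, which is monotone; see~\cite{BNNS,MS,MMVY,NV,SV}. We compare the game with two monotone models, and our treatment of these models borrows from that literature. Lemma~\ref{lem:cover} adds a permanently infected root, delays recoveries, and reads off a survival time from a stationary measure. This idea is taken from Bhamidi, Nam, Nguyen and Sly~\cite{BNNS}; see also the reversible model of Puha~\cite{Pu}. Lemma~\ref{lem:perc} follows the strong-disorder renormalisation rules of Hooyberghs, Igl\'oi and Vanderzande~\cite{HIV}, and its merging step is close to an inequality of Schapira and Valesin~\cite{SV}. Comparing a chain of stars with oriented percolation is the method of~\cite{MR}. The main new tool is a first-passage potential (Section~\ref{s:formulation}), which protects such a comparison from the edges outside the tree.

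\subsection{Preliminaries}

Throughout, $G=(V,E)$ is a connected simple graph with $n\ge3$ vertices. A state is the set $A\subseteq V$ of defectors. We work in continuous time: each edge \emph{rings}, and is played, at rate $1$. The state at time $t$ is $A_t$, and $T$ is the first time at which $A_t=\emptyset$. The expected number of steps is then $|E|\cdot\E[T]$.

The graph is \emph{$k$-sparse} if its edges can be oriented with all out-degrees at most $k$, where $k\ge1$. Bounding $k$ is equivalent to bounding the arboricity. Trees are $1$-sparse, planar graphs are $3$-sparse, and a graph of maximum degree $\Delta$ is $\Delta$-sparse.

A \emph{subtree} is a subgraph which is a tree with at least three vertices. Write $\ell(H)$ and $i(H)$ for the numbers of leaves and of internal vertices of a subtree $H$, and let
\[
\Lambda_\kappa(G)=\max_H\,\bigl(\ell(H)-\kappa\, i(H)\bigr)_+ .
\]

Call $p\in(0,1]$ \emph{fast} if, on the $n$-cycle, $\Pr(T>n/1000)\to0$ as $n\to\infty$, uniformly in the initial state. By the result of~\cite{DM} quoted above, every $p\ge0.870$ is fast for RP. For SRP, see Remark~\ref{rem:open}. Our results are as follows.

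\begin{theorem}\label{thm:fast}
Let $p$ be fast. There are $\varepsilon,C>0$, depending only on $p$ and $k$, such that on every connected $k$-sparse graph, from any initial state,
\[
\E[T]\le C\,e^{C\Lambda_\varepsilon(G)}\log n .
\]
\end{theorem}

\begin{theorem}\label{thm:slow}
Suppose all players defect initially, and that either
\begin{enumerate}
\item[\rm(a)] $p<1$ and $G$ is $k$-sparse, or
\item[\rm(b)] $p=1$ and no vertex of degree greater than $k$ has more than $k$ neighbours of degree greater than $k$.
\end{enumerate}
There are $c,K>0$, depending only on $p$ and $k$, such that for all $t\ge0$,
\[
\Pr(T\le t)\le(t+2)\,e^{-c\Lambda_K(G)} .
\]
In particular, $\E[T]\ge\frac14e^{c\Lambda_K(G)}-1$.
\end{theorem}

Thus, for RP with $0.870\le p<1$ on $k$-sparse graphs, polynomial convergence holds if every subtree has $\ell\le\varepsilon i+O(\log n)$, and only if every subtree has $\ell\le Ki+O(\log n)$. The constants $\varepsilon$ and $K$ differ. The difference disappears if we allow edges to be subdivided, and then no sparsity is needed. Let $G^{(r)}$ be obtained by inserting $r$ new vertices into every edge of $G$.

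\begin{corollary}\label{cor:sub}
Let $p$ be fast, possibly $p=1$, and let $G_n$ be connected graphs on $n$ vertices. The following are equivalent.
\begin{enumerate}
\item[\rm(i)] For some fixed $r\ge2$, the expected convergence time on $G_n^{(r)}$, from all-defect, is polynomially bounded in $n$.
\item[\rm(ii)] For some constant $B$, every connected vertex set $S$ of every $G_n$ has $\sum_{v\in S}\deg v\le B(|S|+\log n)$.
\end{enumerate}
\end{corollary}

When there is too little forgiveness, no sparse graph is fast.

\begin{theorem}\label{thm:small}
For every $k$ there is a $p_0>0$ such that, for $p\le p_0$, on every connected $k$-sparse graph started from all-defect, $\Pr(T\le t)\le(t+2)e^{-n}$ for all $t\ge0$.
\end{theorem}

On the other hand, whenever the cycle is fast, so are some graphs of high average degree.

\begin{theorem}\label{thm:dense}
Let $p$ be fast. There is a $C=C(p)$ such that, for all integers $d\ge2$ and $N\ge3$, some connected graph with $dN\le n\le CdN$ vertices has average degree at least $d$ and converges from any initial state in at most $e^{Cd}\,n\log n$ expected steps.
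\end{theorem}

So any constant average degree is compatible with $O(n\log n)$ steps, and average degree $\Omega(\log n)$ is compatible with polynomially many steps.

Section~\ref{s:fast} proves Theorem~\ref{thm:fast}. Section~\ref{s:slow} proves Theorems~\ref{thm:slow} and~\ref{thm:small} and Corollary~\ref{cor:sub}. Section~\ref{s:dense} proves Theorem~\ref{thm:dense}, and Section~\ref{s:conclusion} lists what remains open. We use the Harris inequality~\cite{Ha} several times: increasing functions of independent variables are nonnegatively correlated.

\section{Fast convergence on sparse graphs}\label{s:fast}

We cut the graph into short pieces of path, where defection dies quickly, and the remaining pieces, where it may last a long time. We then bound the game by a monotone process on the pieces.

\subsection{Analysis}

Let $L$ be a large multiple of $300$, to be chosen in terms of $p$. A \emph{branch vertex} is a vertex whose degree is not $2$. If $G$ is a cycle, we declare one vertex to be a branch vertex. Deleting the branch vertices leaves paths, called \emph{corridors}. In each corridor with at least $6L$ vertices, set aside $2L$ vertices at each end, and cut the rest into two or more \emph{segments}, each having between $L$ and $2L$ vertices. The components left on deleting all segments are \emph{cores}.

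Segments and cores are \emph{blocks}. They form a graph $\Gamma$, in which two blocks are adjacent if an edge of $G$ joins them. No two cores are adjacent, a segment is adjacent to at most one core, and a core $Q$ has at most $|Q|$ neighbours in $\Gamma$.

For a segment $\sigma$, let $\sigma^+$ and $\sigma^{++}$ be the paths formed by the vertices within distance $L$ and $2L$ of $\sigma$. For a core $Q$, let $Q^\circ$ be $Q$ with all the sets $\sigma^+$ removed. It is connected and has at least two vertices.

Divide time into \emph{epochs} of length $t_0+1$, where $t_0=L/100$, and measure time from the start of the current epoch. A core $Q$ is \emph{cleared} if no edge leaving $Q^\circ$ rings in $[t_0,t_0+1]$ and $Q^\circ$ has no defector at time $t_0+1$. It has \emph{cost at most $C_0$} if this has probability at least $e^{-C_0|Q|}$, whatever the state at time $t_0$.

A \emph{defection path} starts at time $0$, ends at time $t_0+1$, always sits on a defector, and moves only across edges as they ring. Tracing backwards shows that every defector at the end of the epoch is the endpoint of a defection path.

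\begin{lemma}\label{lem:blocks}
Let $p$ be fast, and let $L=L(p)$ be large enough. Suppose every core has cost at most $C_0$. Then each block $b$ can be declared \emph{open} with probability $q_b$, independently over blocks and epochs, so that defection paths visit only open blocks. Here $q_\sigma=1/100$ for segments, and $\frac12\le q_Q\le1-e^{-(C_0+1)|Q|}$ for cores.
\end{lemma}

\begin{proof}
Condition on everything before the epoch. For each segment $\sigma$, close $\sigma^{++}$ into a cycle by a new edge with its own clock. Run an auxiliary game on this cycle from the current state, using the true clocks and coins on the old edges. Call $\sigma$ \emph{good} if
\begin{enumerate}
\item the auxiliary game has converged by time $t_0$;
\item no $L/3$ consecutive edges of $\sigma^{++}$ ring in order, in either direction, during $[0,t_0]$, and no $L/3$ consecutive edges of $\sigma^+$ do so during $[t_0,t_0+1]$.
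\end{enumerate}
The cycle has between $5L$ and $6L$ vertices and $p$ is fast, so the first condition fails with probability $o(1)$ as $L\to\infty$. The second fails with probability at most $24L\,t_0^{L/3}/(L/3)!=o(1)$.

Disagreements between the two games start at the ends of $\sigma^{++}$ and spread only across ringing edges. Hence, if $\sigma$ is good, $\sigma^+$ has no defector at time $t_0$. A defection path visiting $\sigma$ would be in $\sigma^+$ at time $t_0$, by the second condition. So no defection path visits a good segment. Nor does one visit a cleared core $Q$ whose adjacent segments are all good. Such a path would stay in $Q$, would be in $Q^\circ$ at time $t_0$, and would remain there until the end.

The goodness of a segment is independent of that of all the other segments jointly, apart from at most eight. By the theorem of Liggett, Schonmann and Stacey~\cite{LSS}, events with this property and with small enough probabilities are dominated by independent events of probability $1/200$. So, for large $L$, we may \emph{mark} segments independently with probability $1/200$ in such a way that unmarked segments are good.

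Goodness does not involve what happens after time $t_0$ on edges meeting the sets $Q^\circ$. So, given the history up to $t_0$ and the marks, the cores are cleared independently. By thinning, we may \emph{select} cores with probabilities $\frac12e^{-C_0|Q|}$, independently of each other and of the marks, so that selected cores are cleared.

Declare a core \emph{closed} if it is selected and no adjacent segment is marked, and open otherwise. These events are independent and have the stated probabilities. Conditioning on a core being open reweights the marks next to it by factors in $[\frac12,1]$. Hence, given the set of closed cores and all other marks, a segment is marked with probability at most $1/100$. We may therefore include the marked segments in a set of open segments, chosen independently with probability $1/100$ and independently of the cores. The resulting law does not depend on the past, so the epochs are independent.
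\end{proof}

\subsection{Bounding the block process}

Given a set $J_0$ of blocks, let $J_{t+1}$ be the union of those connected components of open blocks, in epoch $t$, which intersect $J_t$. If $J_0$ is the set of all blocks, then $J_t$ contains every block that holds a defector after $t$ epochs. Write $J_t^o$ for the process started from $\{o\}$, so that $J_t=\bigcup_{o\in J_0}J^o_t$. For a set $S$ of blocks, let $e(S)$ be the number of edges of $\Gamma$ inside $S$.

\begin{lemma}\label{lem:cover}
For every block $o$,
\[
q_o\sum_{t\ge0}\E|J_t^o|\ \le\ Z_o:=\sum_{S\ni o\text{ connected}}|S|\,2^{e(S)}\prod_{b\in S}\frac{q_b}{1-q_b}.
\]
\end{lemma}

\begin{proof}
A \emph{cover} is a collection of disjoint nonempty connected sets of blocks, called \emph{pieces}, whose union $U$ is either empty, or connected and contains $o$. Its weight is $\prod_{b\in U}q_b/(1-q_b)$. For each nonempty connected set $P$, define a \emph{move} as follows.
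\begin{itemize}
\item If $P$ is not a piece and adding it gives a cover, add it with probability $\prod_{b\in P}q_b$.
\item If $P$ is a piece and deleting it gives a cover, delete it with probability $\prod_{b\in P}(1-q_b)$.
\end{itemize}
Otherwise the move does nothing. Every move is reversible with respect to the weights. A \emph{sweep} performs all the moves once, in a fixed order of non-increasing $|P|$. The weights are therefore invariant under sweeps.

Start sweeping from the empty cover, which has weight $1$. The expected number of visits to any cover, before the first return, is at most its weight. At most $2^{e(S)}$ covers have union $S$. So the expected sum of $|U|$ up to the first return is at most $Z_o$. With probability at least $q_o$, the first sweep ends with $o\in U$. It therefore suffices to couple a sweep with an epoch so that the inclusion $J_t\subseteq U$ is preserved.

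When $P$ may be deleted, delete it if and only if all its blocks are closed. These blocks have been in $U$ since the sweep began and have not been examined, so the probability is correct. When $P$ may be added, add it if all its blocks are open. If they are not, add it with whatever probability makes the total, given the outcomes of earlier moves, equal to $\prod_{b\in P}q_b$.

For this to be possible, the conditional probability that $P$ is all open must be at most that product. Successful additions and failed deletions involved only blocks which are now in $U$. Failed additions and successful deletions have likelihoods that decrease with the open set. So the bound follows on conditioning further on the blocks in $U$ and applying the Harris inequality.

Now let $X$ be an open component meeting $J_t$. Open blocks never leave $U$, so $X\cap U$ is nonempty and grows during the sweep. We claim that, at every stage, each component of $X\setminus U$ has its move still to come. When the move of such a component arrives, the component is open, disjoint from $U$ and adjacent to $U$, so it is added. Any new component is a proper subset of an old one, so its move comes later. This proves the claim. Hence $X\subseteq U$ at the end of the sweep.
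\end{proof}

For a set $S$ of blocks, let $v(S)$ be the total number of vertices in its cores and $\operatorname{seg}(S)$ its number of segments.

\begin{lemma}\label{lem:W}
Under the assumptions of Lemma~\ref{lem:blocks}, $\E[T]\le C(p)\,e^{2W}\log n$ from any initial state, where
\[
W=\max_{S\text{ connected}}\bigl((C_0+3)\,v(S)-\operatorname{seg}(S)\bigr)_+ .
\]
\end{lemma}

\begin{proof}
If each edge of $\Gamma$ is kept with probability $\frac12$, a connected set $S\ni o$ is the component of $o$ with probability at least $\prod_{b\in S}2^{-\deg b}$. So these products sum to at most $1$. Using $|S|\le2^{|S|}$, we get
\[
Z_o\le\max_S\prod_{b\in S}\frac{2\cdot4^{\deg b}\,q_b}{1-q_b}\le e^W,
\]
since the factor is at most $32/99<1/e$ for a segment and at most $e^{(C_0+3)|Q|}$ for a core. Hence $\chi:=\max_o\sum_t\E|J^o_t|$ satisfies $1\le\chi\le100e^W$.

For each $o$ there is a time $1\le t\le2\chi$ with $\E|J_t^o|\le\frac12$. By the Markov property at this time, $f(t)=\max_o\sup_{u\ge t}\E|J_u^o|$ satisfies $f(t)\le\frac12f(t-2\chi)$ for $t\ge2\chi$. Thus $\Pr(J_t\ne\emptyset)\le n\chi2^{-\lfloor t/2\chi\rfloor}$, and the expected number of epochs is $O(\chi\log(n\chi))=O(\chi^2\log n)$.
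\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:fast}:}
We first bound the costs. Consider an isolated star with $D\ge1$ leaves, of which $j$ defect. If $j\ge1$, let only edges to defecting leaves ring, and let every $--$ play end in $++$. If the centre cooperates initially, this gives $(j!)^2$ sequences of $2j$ rings which remove all defectors. If it defects, there are $j!\,(j-1)!$ such sequences of $2j-1$ rings. If the centre is the only defector, two rings of one edge suffice. A given sequence of $R$ rings is exactly what occurs in unit time with probability $e^{-D}/R!$. So the star is free of defectors after unit time with probability at least $e^{-D}(p^2/4)^D$.

The graph $Q^\circ$ has a spanning forest of stars, each with at least one leaf. At most $k|Q|$ other edges meet $Q^\circ$, and none of them rings in unit time with probability at least $e^{-k|Q|}$. So all cores have cost at most some $C_0=C_0(p,k)$.

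It remains to bound $W$. Let $S$ be a connected set of blocks containing a core, let $G_S$ be the subgraph induced by its vertices, and let $n_S$ be the number of branch vertices in $G_S$. These have the same degrees in $G_S$ as in $G$. Bankevich and Karpov~\cite{BK} proved that a connected graph on at least two vertices, with $x$ vertices of degree other than $2$, has a spanning tree with at least $(x-2)/4+2$ leaves. So $G_S$ has a spanning tree $H$ with $\ell(H)\ge n_S/4$.

A corridor meeting $G_S$ either contains a leaf of $H$, or lies in $H$ together with both its end edges. There are fewer than $n_S$ of the second kind, since $H$ has no cycle. Each corridor has at most $6L$ vertices in cores. Therefore
\[
v(S)\le n_S+6L\bigl(\ell(H)+n_S\bigr)\le34L\,\ell(H).
\]
Also $i(H)\le v(S)+2L\operatorname{seg}(S)$. With $C_1=34L(C_0+4)$, it follows that
\[
(C_0+3)v(S)-\operatorname{seg}(S)\le C_1\ell(H)-\frac{i(H)}{2L}.
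\]
Thus $W\le C_1\Lambda_\varepsilon(G)$ for $\varepsilon=1/(2LC_1)$, and Lemma~\ref{lem:W} completes the proof.\hfill$\square$

\begin{remark}\label{rem:open}
On a cycle $\Lambda_\varepsilon\le2$, so every fast $p$ gives $O(n\log n)$ expected steps. The proof used fastness only for finitely many cycles at a fixed time, and this requirement is stable under small changes of $p$. Hence the fast values form an open subset of $(0,1]$. In particular, all $p$ close to $1$ are fast for SRP. The range $p\ge0.699$ is stated for SRP, without proof, in~\cite{DM}.
\end{remark}

\section{Slow convergence on sparse graphs}\label{s:slow}

A player with many defecting neighbours may stop defecting almost at once, so counting the defectors in a subtree gives a poor potential. However, such a player is also about to defect again. We therefore give each player credit for being close to the defectors in a random metric.

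\subsection{Problem formulation}\label{s:formulation}

If $p<1$, orient $G$ with out-degrees at most $k$, and call the in-neighbours of a vertex its \emph{children}. In case (b) of Theorem~\ref{thm:slow}, the children of a vertex of degree greater than $k$ are its neighbours of degree at most $k$, and the other vertices have no children. In both cases, every vertex has at most $k$ neighbours which are not its children, and is a child of at most $k$ vertices.

Give each edge from a vertex to a child an independent exponential length of mean $1$. Let $d_v(A)$ be the least length of a path from $v$ to $A$ that always steps to a child. It is $0$ if $v\in A$, and $\infty$ if there is no such path. For a \emph{horizon} $r\ge0$, define
\[
g_v(A,r)=\E\bigl[(r-d_v(A))_+\bigr],\qquad \pi_v(A,r)=\Pr(d_v(A)\le r).
\]
These are deterministic functions, increasing in $A$. Let $\eta_v$ be the indicator of $v\in A$, and $\nu_v$ the number of defectors among $v$ and its neighbours. We usually omit $A$ from the notation. Note that
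\[
\partial_rg_v=\pi_v,\qquad r\eta_v\le g_v\le r\pi_v .
\]

For an increasing function $f$ of the state, write its drift under the game as $\cU f-\cD f$. Here $\cU f\ge0$ comes from the $+-$ edges and $\cD f\ge0$ from the $--$ edges.

\begin{lemma}\label{lem:drift}
Let $0<r\le1/(2k)$, and let $\nu'_v$ be the number of defecting neighbours of $v$ which are not its children.
\begin{enumerate}
\item[\rm(i)] $\cU g_v\ge\pi_v-\eta_v+r(1-\pi_v)\nu'_v$.
\item[\rm(ii)] $\cD g_v\le p\,(1+(k+1)r)\,\pi_v$. In case {\rm(b)}, $\cD g_v\le kr\pi_v+(1+r)\eta_v$.
\item[\rm(iii)] Let $f$ be a sum of terms $c\,g_v(\cdot,r)$, with various $c\ge0$, $v$ and $r\le1/(2k)$. Suppose that, for each $v$, the products $cr$ sum to at most $M$. Then a play changes $f$ by at most $4M$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Consider the growth process, started from $A$, in which a vertex joins at a rate equal to the number of its children that have joined. The time at which $v$ joins has the law of $d_v(A)$. So $g_v$ is the expected time in $[0,r]$ for which $v$ is present, and the generator of the growth process sends $g_v$ to $\pi_v-\eta_v$. That generator is the part of $\cU$ in which a child passes defection to its parent. If $v\notin A$, there are $\nu'_v$ further terms in $\cU g_v$, each equal to $r-g_v\ge r(1-\pi_v)$. If $v\in A$, then $\pi_v=1$.

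(ii) Only the event $d_v(A)\le r$ contributes. On this event, condition on $d_v(A)$ and on the nearest defector $u$. The lengths of the edges from $u$ to its children are still independent exponentials. A play changes $d_v$ only if it removes $u$, and a play between $u$ and another defector does so with probability $p$.

At most $k$ such edges lead to non-children, and each causes a loss of at most $r$. Suppose $u$ has $j\ge1$ defecting children. After a play with one of them, the shortest path can be extended from $u$ to the nearest of the other $j-1$. So the $j$ edges together cause an expected loss of at most
\[
j\int_0^re^{-(j-1)x}\,dx\le1+r .
\]
This gives the first bound. In case (b), children have no children, so $j\ge1$ forces $u=v$.

(iii) Changing one player $u$ changes $g_v(\cdot,r)$ by at most $r\Pr(d_v(\{u\})\le1/(2k))$. At most $k^j$ permitted paths with $j$ steps end at $u$, and each has length at most $1/(2k)$ with probability at most $(2k)^{-j}/j!$. So these probabilities sum over $v$ to at most $e^{1/2}<2$. A play changes at most two players.
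\end{proof}

The gain in (i) and the loss in (ii) are about $\pi_v$ and $p\pi_v$, whatever the degrees. This margin lets us take exponentials. For $\xi>0$, put
\[
\alpha=\frac{1-e^{-\xi}}\xi,\qquad\beta=\frac{e^\xi-1}\xi,\qquad\cM=\alpha\,\cU-\beta\,\cD .
\]
Let $\Psi(t,A)$ be Lipschitz in $t$ and increasing in $A$, and suppose a play changes it by at most $\xi$. We call $(\partial_t+\cM)\Psi$ its \emph{growth}. Since $1-e^{-x}\ge\alpha x$ and $e^x-1\le\beta x$ on $[0,\xi]$, the process $e^{-\Psi(t,A_t)}$ is a supermartingale for as long as the growth is nonnegative.

Call $(\xi,s,\mu)$ \emph{admissible} if $0<s\le1/(2k)$, $\mu\ge1$, and
\begin{equation}\label{e:key}
\cM g_v\ \ge\ 2s\pi_v+s\min(1,r\nu_v)-\mu s\eta_v\qquad\text{for all $v$, $A$ and $0<r\le s$.}
\end{equation}

\begin{lemma}\label{lem:adm}
In both cases of Theorem~\ref{thm:slow}, there is an admissible triple depending only on $p$ and $k$. On $k$-sparse graphs, $(\xi,\alpha/8,8)$ is admissible whenever $\xi\ge k$ and $p\le\alpha/(4\beta)$.
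\end{lemma}

\begin{proof}
It is enough to show that
\begin{equation}\label{e:pre}
\cM g_v\ge4s\pi_v+2sr(1-\pi_v)\nu'_v-\mu s\eta_v .
\end{equation}
Indeed, $1-\pi_v\le e^{-r(\nu_v-\nu_v')}$, so
\[
\pi_v+(1-\pi_v)\min(1,r\nu'_v)\ge1-e^{-r\nu_v}\ge\tfrac12\min(1,r\nu_v),
\]
and \eqref{e:key} follows. We obtain \eqref{e:pre} from Lemma~\ref{lem:drift}.

If $p<1$, choose $\xi$ so small that $\alpha>\beta p$. Then choose $s\le1/(2k)$ so small that $\alpha-\beta p(1+(k+1)s)\ge4s$, and let $\mu=3/s$.

In case (b), take $\xi=\frac12$, choose $s\le1/(2k)$ with $\alpha-\beta ks\ge4s$, and let $\mu=3/s$. Here $\alpha+\beta(1+s)\le3$.

For the last assertion, $s=\alpha/8\le1/(8k)$ and $\alpha-2\beta p\ge4s$, while $\alpha=\mu s$.
\end{proof}

\subsection{The analysis}\label{s:analysis}

Fix an admissible triple. Let $H_0$ be a tree in $G$ with $N\ge1$ vertices. Each of its vertices is assigned a set, possibly empty, of its neighbours outside $H_0$. These are its \emph{leaves}, and the sets are disjoint.

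We arrange $H_0$ in a line, following Sekanina~\cite{Se}. Make a depth-first tour. List the vertices of even depth at their first visit and those of odd depth at their last visit, and call the list $v_1,\dots,v_N$. In the stretch of the tour from $v_j$ to $v_{j+1}$, any step other than the first and last goes from even depth to odd depth. So a stretch has at most three steps. No directed edge is used twice.

Let $v_j$ have $D_j$ leaves, and put $D_0=2\mu^2/s^2$. If $D_j<D_0$, define
\[
B_j=\{v_j\},\qquad Y_j=g_{v_j}(\cdot,s),\qquad y_j=s .
\]
If $D_j\ge D_0$, let $B_j$ consist of $v_j$ and its leaves, let $\omega_j=sD_j/(2\mu)$, and define
\[
Y_j=\sum_{v\in B_j}g_v(\cdot,s)+\omega_j\,g_{v_j}(\cdot,\mu/\omega_j),\qquad y_j=\frac{s\omega_j}\mu=\frac{D_j}{D_0}.
\]
In this case $\omega_j\ge1$ and $\mu/\omega_j\le s$. In both cases $s\le y_j\le Y_j(V)$.

\begin{lemma}\label{lem:star}
We always have $\cM Y_j\ge-\mu Y_j$. If $Y_j<y_j$, then $\cM Y_j\ge2Y_j$.
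\end{lemma}

\begin{proof}
Recall that $s\pi_v\ge g_v$ for horizons at most $s$. If $D_j<D_0$, both claims follow from \eqref{e:key} and $Y_j\ge s\eta_{v_j}$. Otherwise, let $x$ be the number of defecting leaves of $v_j$. Summing \eqref{e:key} gives
\[
\cM Y_j\ge2Y_j+\bigl(s^2D_j-\mu s(1+\omega_j)\bigr)\eta_{v_j}+s\min(\omega_j,\mu x)-\mu sx .
\]
The coefficient of $\eta_{v_j}$ is nonnegative, and $Y_j\ge sx$. This proves the first claim. If $Y_j<y_j$, then $\mu x<\omega_j$ and the last two terms cancel.
\end{proof}

Let $M=s+\mu$. If no leaves are assigned, we may take $M=s$ instead. Define
\[
\theta=\frac\xi{28M},\qquad\gamma=\frac s{10\mu},\qquad\theta_l=\tfrac12\theta e^{-\mu}\gamma^{3-l}\quad(-1\le l\le3),
\]
\begin{equation}\label{e:params}
w_j=\theta_3y_j,\qquad\lambda=1-e^{-\theta_{-1}s/5}.
\end{equation}
Then $\lambda\le1-e^{-w_j}$ for every $j$.

Consider the following \emph{strip percolation} on $\{1,\dots,N\}\times\mathbb Z$, with independent bonds. The \emph{vertical} bond from $(j,t)$ to $(j,t+1)$ is open with probability $1-e^{-w_j}$. The \emph{diagonal} bond from $(j,t)$ leads to $(j+1,t+1)$ for even $t$ and to $(j-1,t+1)$ for odd $t$, if that point exists. It is open with probability $\lambda$. Open paths follow open bonds forwards in time.

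\begin{lemma}\label{lem:compare}
If $A_0=V$ and $t\ge0$ is an integer, then $\Pr(A_t=\emptyset)$ is at most the probability that there is no open path from time $-1$ to time $t$.
\end{lemma}

\begin{proof}
For a set $J$ of columns, let $F(A,J)=\exp(-\theta\sum_{j\in J}Y_j(A))$. Consider one step of the percolation, of either parity. Let $J'$ be the random set of columns with an open bond into $J$. We shall prove that, for every initial state $A$,
\begin{equation}\label{e:onestep}
\E[F(A_1,J)]\le\E[F(A,J')].
\end{equation}
This suffices, for the following reason. We have $F(\emptyset,J)=1$. So iterating \eqref{e:onestep} bounds $\Pr(A_t=\emptyset)$ by $\E[F(V,J^*)]$, where $J^*$ is the set of columns at time $0$ with an open path to time $t$. Since $\theta Y_j(V)\ge2w_j$, the value $F(V,J^*)$ is at most the probability that all bonds from time $-1$ into $J^*$ are closed.

To prove \eqref{e:onestep}, we build a supermartingale for $0\le t\le1$. It has one factor for each bond into $J$, and one common factor. Write $\vartheta(t)=\theta_3e^{\mu t}$, so that $\vartheta(1)=\theta/2$.

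\smallskip\noindent\textbf{Vertical bonds.}
For $j\in J$, start with the factor
\[
e^{-w_j}+(1-e^{-w_j})\exp(-\theta2^{-t}Y_j).
\]
At the first time that $Y_j\ge y_j$, switch permanently to $\exp(-\vartheta(t)Y_j)$. The new value is at most $e^{-w_j}$, so the switch does not increase the factor. By Lemma~\ref{lem:star}, $\theta2^{-t}Y_j$ has nonnegative growth before the switch, and $\vartheta(t)Y_j$ always has. At time $1$ the factor is at least $e^{-\theta Y_j/2}$.

\smallskip\noindent\textbf{Diagonal bonds.}
For a diagonal bond from $j'$ to $j\in J$, take the stretch of the tour between $v_{j'}$ and $v_j$, reversed if necessary. Pad it by repeating its first vertex, to obtain a walk $x_0=v_{j'},x_1,x_2,x_3=v_j$. For each $l\in\{1,2,3\}$, different bonds have different pairs $(x_{l-1},x_l)$. For $-1\le l\le2$, let
\[
t_l=(l+8)/10,\qquad r_l(t)=s\,(t_l-t)_+ .
\]
Let $Y_{j'}^{(t)}$ be $Y_{j'}$ with all horizons multiplied by $(1-2t)_+$. Start with the factor
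\[
1-\lambda+\lambda\exp\bigl(-\theta Y_{j'}^{(t)}\bigr).
\]
At the first time $t\le\frac12$, if any, at which $B_{j'}$ contains a defector, call one such defector $x_{-1}$ and switch permanently to
\[
\exp\bigl(-\theta_{-1}\,g_{x_{-1}}(\cdot,r_{-1}(t))\bigr).
\]
Since $r_{-1}(t)\ge s/5$ at that moment, the new value is at most $1-\lambda$. So this switch does not increase the factor either. At time $1$ the factor equals $1$.

Before the switch, $Y^{(t)}_{j'}$ has nonnegative growth. Indeed, for $t<\frac12$ its terms have $\eta_v=0$, and their horizons shrink at speed at most $2s$, which is paid for by the term $2s\pi_v$ in \eqref{e:key}. For $t\ge\frac12$ it vanishes.

\smallskip\noindent\textbf{The common factor.}
Let $m_l(x)$ be the number of these diagonal bonds with $x_l=x$. The common factor is $e^{-\Psi_0}$, where
\[
\Psi_0=\sum_{l=0}^2\theta_l\sum_{x:\,m_l(x)>0}m_l(x)\,g_x\Bigl(\cdot,\frac{r_l(t)}{m_l(x)}\Bigr)+\vartheta(t)\sum_{\text{bonds}}g_{x_3}(\cdot,s).
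\]
Call these four sums layers $0,1,2,3$. Let layer $-1$ be the sum of the terms $\theta_{-1}g_{x_{-1}}(\cdot,r_{-1}(t))$ over the switched diagonal bonds. We show that the five layers together have nonnegative growth.

Let $n_l$ be the number of bonds whose $x_l$ is defined and currently defects. The bonds with $x_l=x$ and with $x_{l-1}$ defecting number at most $\min(m_l(x),\nu_x)$. So, by \eqref{e:key}, for $0\le l\le2$ and $t<t_l$ the growth of layer $l$ is at least
\[
\theta_l\sum_x\Bigl(s\min\bigl(m_l(x),r_l(t)\nu_x\bigr)-\mu s\,m_l(x)\eta_x\Bigr)\ \ge\ \theta_ls\bigl(r_l(t)\,n_{l-1}-\mu n_l\bigr).
\]
Here the term $2s\pi_x$ has again paid for the shrinking horizon. Likewise, layer $-1$ has growth at least $-\theta_{-1}\mu sn_{-1}$ for $t<t_{-1}$. Each of these layers vanishes after its time $t_l$. Since $\vartheta'=\mu\vartheta$ and $g_v(\cdot,s)\ge s\eta_v$, layer $3$ has growth at least $\theta_3s^2n_2$.

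While $t<t_{l-1}$, the positive term of layer $l$ is thus at least
\[
\theta_ls^2n_{l-1}/10=\theta_{l-1}\mu s\,n_{l-1},
\]
which cancels the negative term of layer $l-1$. So the total growth is nonnegative.

\smallskip\noindent\textbf{The product.}
Let $X_t$ be the product of all the factors. Between switches, it expands into a fixed convex combination of functions $e^{-\Psi}$. Each $\Psi$ is the sum of $\Psi_0$, all the switched exponents and some of the unswitched ones. So each has nonnegative growth.

For a given vertex, the products $cr$ in $\Psi$ sum to at most $\theta M$ from vertical bonds, $\theta M$ from unswitched diagonal bonds, and $\theta s$ from each of the five layers. By Lemma~\ref{lem:drift}(iii), a play changes $\Psi$ by at most $28\theta M=\xi$. Hence $X_t$ is a supermartingale.

At time $1$ we have $\Psi_0\le\frac\theta2\sum_{j\in J}Y_j$, so $X_1\ge F(A_1,J)$. At time $0$, the product $X_0$ is at most the product of the unswitched bond factors. This equals $\E\exp(-\theta\sum Y_{j'}(A))$, where the sum runs over the starting columns $j'$ of the open bonds into $J$, with multiplicity. It is at most $\E[F(A,J')]$, and \eqref{e:onestep} follows.
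\end{proof}

\subsection{Survival in the strip}

The columns with large $w_j$ may be spread very unevenly. The next lemma gives a bound that depends only on their total weight.

\begin{lemma}\label{lem:perc}
Suppose $0<\lambda\le1-e^{-w_j}$ for all $j$. The probability that no open path spans a given $t\ge1$ consecutive steps of the strip is at most
\[
t\,\exp\Bigl(\bigl(50+2\log(2/\lambda)\bigr)N-\sum_jw_j\Bigr).
\]
\end{lemma}

\begin{proof}
In this proof, the unit of time is two steps, and time windows have integer endpoints. The model is invariant under integer shifts and under time reversal. Two paths cannot change their order without meeting.

Let $I$ be an interval of columns. It \emph{survives} a window if an open path inside $I$ spans that window. A \emph{crossing} of $I$ is an open path inside $I$ from one end column to the other. By time reversal, rightward and leftward crossings within a window are equally likely. Let $\tau(I)\ge1$ be the least integer window length for which this probability is at least $\frac12$. If a window of length $t$ gives probability at least $q$, then $\tau(I)\le2t/q$, by independent trials.

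Say that $I$ has \emph{strength $a$ at scale $z\ge1$} if there is a shift-invariant family of \emph{witness} events $\mathcal W(u,h)$, for integers $u$ and $h\ge1$, with three properties.
\begin{itemize}
\item $\mathcal W(u,h)$ depends only on the bonds in $I\times[u,u+h]$.
\item If $I$ fails to survive a window, then some $\mathcal W(u,h)$ occurs with $[u,u+h]$ inside that window.
\item $\sum_he^{h/z}\Pr(\mathcal W(0,h))\le e^{-a}$.
\end{itemize}
Then $I$ fails to survive a window of length $t$ with probability at most $te^{-a}$. Increasing $z$ preserves the strength. The single column $j$ has strength $w_j-2$ at scale $1$, witnessed by closed vertical bonds.

\smallskip\noindent\textbf{Claim A.}
\emph{Let $I_1,I_2$ be disjoint subintervals of $I$, with strengths $a_1,a_2$ at scale $z\ge\tau(I)$. Then $I$ has strength $a_1+a_2-\log z-4$ at scale $8z$.}

\smallskip
Suppose $I$ fails to survive a window, and pass to a minimal such window $[u,u']$. It contains a witness for $I_1$ and a witness for $I_2$. Suppose their windows are separated by a gap $[x,y]$. By minimality, $I$ survives both $[u,y]$ and $[x,u']$. If the gap contained crossings of $I$ in both directions, then either the two surviving paths would meet, or one crossing would lead from the first to the second. Both are impossible.

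So we take as a witness for $I$ a pair of witnesses whose gap, if there is one, does not contain both crossings. Its window is the smallest one containing both windows. By the Harris inequality, a window of length $\tau(I)$ contains both crossings with probability at least $\frac14$. Hence a gap of length $g$ fails to contain both with probability at most $\frac43e^{-g/4z}$. The three events involve disjoint sets of bonds.

Given witness lengths $h_1,h_2$, put $h=h_1+h_2$. There are $h+1$ relative positions with no gap, and two for each $g\ge1$. Moreover,
\[
e^{h/8z}\Bigl(h+1+\frac83\sum_{g\ge1}e^{-g/8z}\Bigr)\le e^{h/8z}(h+23z)\le23z\,e^{h/z}.
\]
Multiplying by the two witness probabilities and summing over $h_1,h_2$ proves the claim.

\smallskip\noindent\textbf{Claim B.}
\emph{Let $I'=[x,y']$ and $I''=[x',y]$, where $x<x'\le y'<y$, and let $I=[x',y']$ have strength $a$ at some scale. Suppose $\tau(I')\le T'$ and $\tau(I'')\le T''$. If $t$ is an integer with $\tau(I)\le t\le\min(T',T'',e^a/8)$, then $\tau(I'\cup I'')\le e^7T'T''/t$.}

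\smallskip
We may assume $T''\le T'$, since otherwise we use the mirror-image argument for leftward crossings. Let $\zeta$ be the first time at which a rightward crossing of $I'$, started at a time $\ge0$, is completed. Then $\zeta\le\tau(I')$ with probability at least $\frac12$. Extend such crossings backwards along column $x$, and let $R$ be the rightmost of those ending at $(y',\zeta)$.

The value of $(\zeta,R)$ is determined by the bonds on or to the right of $R$ up to time $\zeta$. Condition on this value, and replace those bonds by independent copies. The new configuration has the original law. With $u=\lfloor\zeta\rfloor$, consider four events in the new configuration.
\begin{enumerate}
\item $I$ survives $[u-t,u+3t]$, by a path $P$.
\item $I$ has a leftward crossing in $[u-t,u]$.
\item $I$ has a leftward crossing in $[u+2t,u+3t]$.
\item $I''$ has a rightward crossing $R''$, of duration at most $\tau(I'')$, starting in $[u+t,u+2t]$.
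\end{enumerate}
The first three each have probability at least $\frac12$. The last has probability at least $t/(4T'')$, by a union bound over starting windows. By the Harris inequality, all four occur with probability at least $t/(32T'')$. Suppose they do.

Either $P$ meets $R$, or $P$ is to the left of $R$ throughout $[u-t,\zeta]$, and then the crossing in 2 leads from $R$ to $P$. Similarly, either $R''$ meets $P$, or $R''$ is to the left of $P$ throughout $[u+2t,u+3t]$, and then the crossing in 3 leads from $P$ to $R''$. We obtain an open path from $R$ to column $y$, which is inside $I$ at time $\zeta$. After its last visit to $R$, this path is strictly to the left of $R$ or later than $\zeta$. So that part is open in the original configuration too.

Thus $I'\cup I''$ is crossed in the window $[-t,\tau(I')+3t+\tau(I'')]$ with probability at least $t/(64T'')$. This window has length at most $6T'$, and $2\cdot6\cdot64<e^7$. The claim follows.

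\smallskip\noindent\textbf{Renormalisation.}
A \emph{system} is a sequence of disjoint intervals $I_1,\dots,I_r$, from left to right, with numbers $a_1,\dots,a_r$ and $b_1,\dots,b_{r-1}$. Write $I_jI_{j+1}$ for the smallest interval containing both $I_j$ and $I_{j+1}$. We require scales $z_j$ such that $I_j$ has strength $a_j$ at scale $z_j$, and
\[
\tau(I_j)\le z_j\le e^{a_j-20},\qquad\max\bigl(z_j,z_{j+1},\tau(I_jI_{j+1})\bigr)\le e^{b_j}.
\]
The \emph{value} of the system is $\sum a_j-\sum b_j$.

Start with the single columns having $w_j\ge22$, with strengths $w_j-2$ at scale $1$. If there are none, the lemma is trivial. A distance $d$ is crossed in time $d$ with probability at least $\lambda^{2d}$. So we may take $b=2d\log(2/\lambda)$ for consecutive chosen columns at distance $d$. The initial value is at least $\sum_jw_j-22N-2N\log(2/\lambda)$.

While $r\ge2$, find the smallest of all the numbers $a_j-20$ and $b_j$.
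\begin{itemize}
\item If it is $b_j$, merge $I_j$ and $I_{j+1}$ into $I_jI_{j+1}$. By Claim A, this has strength $a_j+a_{j+1}-b_j-4\ge b_j+36$ at scale $8e^{b_j}$. By Claim B with $t=\lfloor e^{b_j}\rfloor$, we may use $b_{j-1}+8$ and $b_{j+1}+8$ for the neighbouring gaps, where they exist.
\item If it is $a_j-20$ with $1<j<r$, discard $I_j$. By Claim B with $t=\lfloor e^{a_j-20}\rfloor$, we may give the new gap the number $b_{j-1}+b_j-a_j+28$, which is at least $\max(b_{j-1},b_j)$.
\item If it is $a_j-20$ with $j\in\{1,r\}$, discard $I_j$ and the adjacent gap.
\end{itemize}
In each case we get a system with one interval fewer, and the value falls by at most $28$. The last interval therefore has strength at least $\sum_jw_j-50N-2N\log(2/\lambda)$. Any $t$ consecutive steps lie in a window of length $t$, so the lemma is proved.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:slow}:}
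Take the admissible triple from Lemma~\ref{lem:adm} and $M=s+\mu$. Given a subtree $H$, let $H_0$ be the tree of its internal vertices, and assign each leaf of $H$ to its neighbour in $H$. Then $N=i(H)$ and $y_j\ge D_j/D_0-1$. By \eqref{e:params},
\[
\sum_jw_j\ge\theta_3\bigl(\ell(H)/D_0-i(H)\bigr).
\]
The constants $\theta_3$, $D_0$ and $\lambda$ depend only on $p$ and $k$. Lemmas~\ref{lem:compare} and~\ref{lem:perc}, applied at time $\lceil t\rceil$, give
\[
\Pr(T\le t)\le(t+2)\,e^{-c(\ell(H)-Ki(H))}
\]
for suitable $c$ and $K$. Now maximise over $H$. The bound on $\E[T]$ follows on taking $t=\frac12e^{c\Lambda_K(G)}-2$ when this is positive, and is trivial otherwise.\hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:small}:}
Let $H_0$ be a spanning tree, assign no leaves, and take $M=s$. Use the triple $(\xi,\alpha/8,8)$ with $\xi\ge k$. Then $\theta s=\xi/28$ and $s\ge1/(16\xi)$. So \eqref{e:params} gives $w_j=e^{-8}\xi/56$ and $\lambda\ge c'\xi^{-3}$, for an absolute constant $c'>0$. Fix $\xi$ so large that $w_j\ge51+2\log(2/\lambda)$, and put $p_0=\alpha/(4\beta)$. Lemmas~\ref{lem:adm}, \ref{lem:compare} and~\ref{lem:perc} give the result.\hfill$\square$

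\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:sub}:}
The graph $G_n^{(r)}$ has at most $n+rn^2$ vertices. It is $2$-sparse and satisfies the degree condition in Theorem~\ref{thm:slow}(b) with $k=2$. Write $\operatorname{vol}S=\sum_{v\in S}\deg v$.

Assume (i). Then $\Lambda_K(G_n^{(r)})=O(\log n)$, by Theorem~\ref{thm:slow}. Given a connected set $S$ with $\operatorname{vol}S\ge2$, subdivide a spanning tree of $S$. For every other end of an edge at $S$, attach the first new vertex on that edge. The resulting subtree has $\ell\ge\operatorname{vol}S-2|S|$ and $i\le(r+1)|S|$, which gives (ii).

Assume (ii), and take $r\ge\max(2,B/\varepsilon)$. Let $S$ be the set of original vertices in a subtree of $G_n^{(r)}$. It is empty or connected in $G_n$, and the subtree has $\ell\le2+\operatorname{vol}S$ and $i\ge r(|S|-1)$. So $\Lambda_\varepsilon(G_n^{(r)})=O(\log n)$, and Theorem~\ref{thm:fast} gives (i).\hfill$\square$

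\begin{remark}
If the $G_n$ are cubic, the last computation gives $\Lambda_\varepsilon(G_n^{(r)})=O(1)$ for a large fixed $r$. A bounded subdivision of a bounded-degree expander is still an expander. So Pavlov converges in $O(n\log n)$ expected steps on some expanders, which are very far from a line. This complements the result of~\cite{MR} for graphs of large expansion.
\end{remark}

\section{Fast convergence on rings of cliques}\label{s:dense}

Sparsity was used in Section~\ref{s:fast} only to bound the cost of a core. A clique has quadratically many edges, but it too has bounded cost, because it can be emptied in a very short time.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:dense}:}
Consider an isolated clique $K_r$, with $r\ge4$, containing $j$ defectors. Put $h=\lfloor j/2\rfloor$. Let $h$ successive rings fall on pairs of defectors and end in $++$. If one defector remains, remove it by two rings of a fixed edge at that vertex. There are at least $(2h)!/2^h\ge(h!)^2$ such sequences, each of the same length $R\le h+2$. A given one is exactly what rings in time $1/r$ with probability $e^{-(r-1)/2}r^{-R}/R!$. Since $r^h/h!\le e^r$, the clique is free of defectors by time $1/r$ with probability at least
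\[
\frac{e^{-r/2}\,p^{2h+2}\,(h!)^2}{(h+2)!\;r^{h+2}}\ \ge\ \frac{e^{-3r/2}\,p^{r+2}}{(h+2)^2\,r^2}\ \ge\ e^{-C'r},
\]
where $C'$ depends only on $p$.

Arrange $N$ copies of $K_r$ in a ring, and join each to the next by a path with $Br$ interior vertices. The integer $B\ge6L$ is chosen below. Each core $Q$ is a clique with two pendant paths of $2L$ vertices, and $Q^\circ$ is the clique with two paths of $L$ vertices. To clear $Q$, let the four edges at the ends of these two shorter paths stay silent. Then empty the clique as above, and empty the two paths as in the proof of Theorem~\ref{thm:fast}. So all cores have cost at most a constant $C_0=C_0(p)$, which does not depend on $r$, $N$ or $B$.

A connected set of blocks containing $x\ge1$ cores contains all the segments of at least $x-1$ corridors. Each corridor has at least $(Br-4L)/(2L)$ segments. Choose $B=B(p)$ so that this is at least $(C_0+3)(r+4L)$ for all $r\ge4$. Then $W\le(C_0+3)(r+4L)$, and Lemma~\ref{lem:W} gives $\E[T]\le e^{O(r)}\log n$.

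The graph has $n=(B+1)rN$ vertices, at most $rn$ edges, and average degree at least $(r-1)/(B+1)$. Taking $r=(B+1)d+1$ proves the theorem.\hfill$\square$

\section{Conclusions and open problems}\label{s:conclusion}

On sparse graphs, for fast $p<1$, the time for cooperation to emerge is bounded on both sides in terms of the leaves of subtrees. Average degree, by contrast, need not prevent fast convergence. Theorems~\ref{thm:fast} and~\ref{thm:small} also extend the two regimes found by Dyer and Mohanaraj on the cycle. For a fixed fast $p$, every $k$-sparse family with $\Lambda_\varepsilon=O(\log n)$ converges in polynomial time, and the same family is exponentially slow for small $p$.

Several questions remain.
\begin{enumerate}
\item The constants $\varepsilon$ and $K$ are far apart. In particular, our results do not decide whether Pavlov is slow on the square grid.
\item We do not know whether Theorem~\ref{thm:slow} holds for $p=1$ on all sparse graphs. The margin between parts (i) and (ii) of Lemma~\ref{lem:drift} vanishes there.
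\item It is open whether the constants in Theorems~\ref{thm:fast}, \ref{thm:slow} and~\ref{thm:small} can be made independent of $k$.
\item The fast values of $p$ form an open set, but we have not shown that they form an interval. The sharp transition on the cycle suggested by the simulations in~\cite{DM} is not proved here.
\end{enumerate}

\end{document}
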